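# BRANCHING CERTIFICATES OF DIRECTIONAL STATIONARITY FOR A CLASS OF MULTIBLOCK NONSMOOTH NONCONVEX OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of certifying blockwise directional stationarity in the multiblock problems of Pang and Tao, in which one finite pointwise maximum per block is subtracted from the objective and the blocks are coupled by $\ell$ linear equations. Without their condition on a distinguished block, a single Lagrange multiplier need not serve all the active pieces. A natural remedy is to branch on the active pieces, one block at a time, until each leaf is served by one multiplier. The Shapley–Folkman lemma suggests that about $\ell$ levels should be enough. We show that under a relative interior constraint qualification $\ell(\ell+1)/2$ levels always suffice, for any number of blocks and pieces, and that no bound linear in $\ell$ holds. For all large $\ell$ there are piecewise linear instances with two pieces per block on which every such tree has depth $\Omega((\ell/\log\ell)^{5/3})$. Other instances force $2^{\Omega((\ell/\log\ell)^{3/2})}$ leaves with two pieces per block and $2^{\Omega((\ell/\log\ell)^{5/3})}$ leaves with three, although $2^\ell$ and $3^\ell$ multipliers, respectively, serve all choices of pieces. The dimensions of the blocks in these instances are not restricted. The exact exponent of the worst-case depth, which lies between $5/3$ and $2$, is left open.

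**Key words.** nonconvex optimization, directional stationary points, Lagrangian decomposition, branch and bound, colorful Helly theorem, decision trees

**AMS subject classifications.** 90C26, 90C57, 52A35, 68Q17

## 1. Introduction.

Directional stationarity in a program with subtracted pointwise maxima is a family of convex conditions, one for each choice of active pieces. Methods that reach such points by enumerating or sampling the pieces were introduced in [13] and extended to block partitioned problems by Pang and Tao [14]. Recent perturbed and randomized methods appear in [6, 12], and the corresponding questions for complementarity constraints are studied in [8, 19]. This paper asks how much case analysis is needed to *prove* that a given point is stationary, when each case has to be settled by Lagrangian decomposition.

Specifically, the problem of [14] is

$$
\text{(1)}\qquad
\begin{array}{ll}
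\text{minimize} & \theta(x)\triangleq\varphi(x)+H(x)-\displaystyle\sum_{i=1}^{I}\max_{1\le j\le J_i}g_{ij}(x^i)\\[2mm]
\text{subject to} & \displaystyle\sum_{i=1}^{I+1}A^ix^i=b\in\mathbb R^\ell,\qquad x^i\in X^i,\quad i=1,\dots,I+1.
\end{array}
$$

Each $X^i$ is a closed convex subset of an open convex set $\Omega^i\subseteq\mathbb R^{n_i}$. We assume throughout that

- $\varphi$ is continuously differentiable on $\prod_i\Omega^i$;
- $H$ is finite on $\prod_i\Omega^i$ and convex in each block separately;
- each $g_{ij}$ is convex and continuously differentiable on $\Omega^i$.

The method of [14] carries one multiplier for the coupling constraint. This is enough because assumption (A2) of that paper lets the last block determine the multiplier; see Proposition 2.2. In general the multiplier depends on the chosen pieces. One can then select a block, treat each of its active pieces as a separate case, and continue until one multiplier works for all the pieces that remain. We call the resulting tree a *branching certificate*. It is a branch-and-bound proof that uses the Lagrangian bound at each node.

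There is reason to expect certificates of depth about $\ell$. By the Shapley–Folkman lemma, only about $\ell$ blocks contribute to the duality gap of a separable program [2]. By the colorful Helly theorem of Lovász [3], some case that fixes at most $\ell$ blocks is served by one multiplier. The extensions of that theorem in [10, 11, 16] also provide points common to many color classes, but they do not give a tree that exhausts all cases. The lower bounds for branch and bound in [9, 5] are measured in the number of variables, and Jeroslow's integer program [9] needs an exponential tree with just one equation. For certificates of stationarity, we know of no earlier bounds on the worst-case depth beyond the evident lower bound $\ell$ and upper bound $I$.

Our contributions are two. Theorem 3.2 shows, under a constraint qualification, that depth $\ell(\ell+1)/2$ is always enough. Theorem 5.3, the main result, shows that the expected linear bound is false by a polynomial factor: depth $\Omega((\ell/\log\ell)^{5/3})$ can be necessary with two linear pieces per block. It also shows that the number of leaves can be superexponential in $\ell$ for every branching rule, on instances where exponentially many multipliers suffice. Depth $\ell$ already fails for $\ell=3$; see Example 2. The lower bounds count nodes, and the instances may have blocks of very large dimension.

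The combinatorial part of the lower bound comes from query complexity, where decision trees are compared with partitions of a cube into subcubes [18]. We use the pointer matrix of Göös, Pitassi, and Watson [7] and their chaining of several copies of it. The idea of nesting such constructions is due to Ambainis, Kokainis, and Kothari [1]. Those works measure a partition by the number of variables fixed in each part. Here the partition has to be produced by convex sets in $\mathbb R^\ell$, and the direct construction spends a dimension on every block, which gives nothing beyond depth $\ell$. The new ingredient is a set of rules, in section 4 and Lemma 5.2, by which different blocks share the same coupling constraints.

## 2. Preliminaries.

Fix a feasible point $\bar x$ of (1). Let $\mathcal M_i$ be the set of indices $j$ attaining the maximum of $g_{ij}(\bar x^i)$. A *tuple* is an element $\mathbf j=(j_i)$ of $\prod_{i=1}^I\mathcal M_i$. A *partial tuple* $v$ chooses $v_i\in\mathcal M_i$ only for $i$ in a subset $\operatorname{dom}v$ of $\{1,\dots,I\}$. Its *width* $|v|$ is the size of that subset, and the other blocks $i\le I$ are *free*.

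Two partial tuples *conflict at $i$* if both are defined at $i$ and differ there. They are *compatible* if they conflict nowhere, in which case their union is a partial tuple. We say that $w$ *extends* $v$ if $v$ is a restriction of $w$.

### 2.1. Multiplier sets.

For $i\le I$ and $j\in\mathcal M_i$, define the finite sublinear function

$$
q_{ij}(d)\triangleq\nabla_{x^i}\varphi(\bar x)^Td+H(\bullet,\bar x^{-i})'(\bar x^i;d)-\nabla g_{ij}(\bar x^i)^Td .
$$

Define $q_{I+1}$ in the same way without the last term. Following [14], $\bar x$ is *blockwise d-stationary* if, for every tuple $\mathbf j$ and every feasible $x$,

$$
\text{(2)}\qquad \sum_{i=1}^Iq_{ij_i}(x^i-\bar x^i)+q_{I+1}(x^{I+1}-\bar x^{I+1})\ \ge\ 0 .
$$

The multipliers acceptable to piece $j$ of block $i$ form the convex set

$$
Z_{ij}\triangleq\{z\in\mathbb R^\ell\mid q_{ij}(x^i-\bar x^i)\ge z^TA^i(x^i-\bar x^i)\ \ \forall x^i\in X^i\}.
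$$

Let $K$ be the corresponding set for block $I+1$. For a partial tuple $v$, put

$$
\text{(3)}\qquad Z(v)\triangleq K\ \cap\bigcap_{i\in\operatorname{dom}v}Z_{iv_i}\ \cap\bigcap_{i\text{ free}}\ \bigcap_{j\in\mathcal M_i}Z_{ij}.
$$

Thus $Z(v)$ consists of the multipliers that serve every tuple extending $v$. We use the following constraint qualification.

**(CQ)** There is a feasible $\hat x$ such that $\hat x^i$ lies in the relative interior of $X^i$ whenever $X^i$ is not polyhedral.

PROPOSITION 2.1. *If $Z(\mathbf j)\ne\emptyset$ for every tuple $\mathbf j$, then $\bar x$ is blockwise d-stationary. The converse holds under* (CQ).

*Proof.* Adding the inequalities that define $z\in Z(\mathbf j)$ gives (2). Conversely, (2) says that $\bar x$ minimizes a finite separable convex function on the feasible set. Under (CQ), the subdifferential sum rule [17, Theorem 23.8] gives $z$ such that $(A^i)^Tz\in\partial q_{ij_i}(0)+\mathcal N(\bar x^i;X^i)$ for $i\le I$, and likewise for block $I+1$. Here $\mathcal N$ denotes the normal cone. Hence $z\in Z(\mathbf j)$. ∎

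Let $L_{X^{I+1}}$ be the lineality space of $X^{I+1}$. Assumption (A2) of [14] states that $(A^{I+1})^T\lambda\perp L_{X^{I+1}}$ only for $\lambda=0$. Equivalently, $A^{I+1}L_{X^{I+1}}=\mathbb R^\ell$.

PROPOSITION 2.2. *Suppose that* (A2) *holds and that $H$ is differentiable in $x^{I+1}$. If $\bar x$ is blockwise d-stationary, then one multiplier serves all tuples.*

*Proof.* Take a relative interior point of each $X^i$ and move the last one along $L_{X^{I+1}}$ to satisfy the coupling constraint. This gives (CQ). Since $q_{I+1}$ is linear, every $z\in K$ satisfies $z^TA^{I+1}d=q_{I+1}(d)$ for all $d\in L_{X^{I+1}}$. So $K$ has at most one element, and Proposition 2.1 applies. ∎

### 2.2. Branching certificates.

A *branching tree* has partial tuples as nodes and the empty partial tuple as root. An internal node $v$ selects a free block $i$ and has one child for each $j\in\mathcal M_i$, obtained by setting $v_i=j$. The selected block may differ from node to node. A node $v$ is *fathomed* if $Z(v)\neq\emptyset$. A *branching certificate* is a branching tree whose leaves are all fathomed. Under (CQ), one exists if and only if $\bar x$ is blockwise d-stationary.

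To see the connection with branch and bound, minimize the left side of (2) over feasible $x$ and tuples extending $v$, and dualize the coupling constraint. The dual function is a sum of $I+1$ nonpositive terms, each computed within one block. It vanishes at $z$ exactly when $z\in Z(v)$.

EXAMPLE 1. Let $I=\ell$ and consider

$$
\text{minimize}\quad 2\|y\|_1-\sum_{i=1}^\ell\max(x_i,-x_i)\qquad\text{subject to}\quad x-y=0,
$$

with scalar blocks $x_i$ and last block $y$. The origin is the unique minimizer. There $K=[-2,2]^\ell$, and the two pieces of block $i$ require $z_i=-1$ and $z_i=1$, respectively. Every certificate therefore has depth $\ell$ and $2^\ell$ leaves. □

## 3. The upper bound.

Only convexity of the multiplier sets is used in this section. A *system* in $\mathbb R^d$ is a finite collection of convex sets $K$ and $Z_{ij}$, with $Z(v)$ defined by (3). It is *consistent* if $Z(\mathbf j)\ne\emptyset$ for every tuple. The first lemma is a known form of the colorful Helly theorem [3, 10], and we include the usual proof.

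LEMMA 3.1. *For a consistent system of polytopes in $\mathbb R^d$, there are a point $z^*$ and a set $B$ of at most $d$ blocks such that $z^*\in Z_{ij}$ for all $i\notin B$ and all $j\in\mathcal M_i$.*

*Proof.* We may assume $d,I\ge1$. Choose the tuple $\mathbf j$ for which the lexicographic minimum $z^*$ of $Z(\mathbf j)$ is lexicographically largest. The set $C$ of points lexicographically below $z^*$ is convex. The sets $C$ and $K\cap Z_{ij_i}$, $i\le I$, have no common point. By Helly's theorem, some subfamily of at most $d+1$ of them has none. This subfamily includes $C$, because the other sets contain $z^*$. Let $B$ index its other members.

Change $\mathbf j$ in one block $i\notin B$ to any $j\in\mathcal M_i$, obtaining $\mathbf j'$. Then $Z(\mathbf j')$ is nonempty and misses $C$. By the choice of $\mathbf j$, its lexicographic minimum is $z^*$. Hence $z^*\in Z_{ij}$. ∎

Branching on $B$ need not fathom all the resulting nodes. The next proof shows that each remaining node loses a dimension under central projection from $z^*$. The count of levels parallels the classical quadratic bound on decision tree depth in terms of certificate width [4].

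THEOREM 3.2. *Every consistent system in $\mathbb R^d$ has a branching certificate of depth at most $d(d+1)/2$. In particular, under* (CQ), *every blockwise d-stationary point of* (1) *has a branching certificate of depth at most $\ell(\ell+1)/2$, with at most $J^{\ell(\ell+1)/2}$ leaves, where $J=\max_i|\mathcal M_i|$.*

*Proof.* We use induction on $d$. If $d=0$ or $I=0$, the root is fathomed. Otherwise choose a point in each $Z(\mathbf j)$, and replace each set of the system by the convex hull of the chosen points that it contains. The new system is consistent, and its certificates are certificates of the original one. So we may assume that all the sets are polytopes.

Take $z^*$ and $B$ from Lemma 3.1, and translate so that $z^*=0$. Branch on all the blocks of $B$. For a resulting node $v$, let

$$
K_v\triangleq K\cap\bigcap_{i\in B}Z_{iv_i},
$$

which is a nonempty polytope. If $0\in K_v$, then $v$ is fathomed. Otherwise there is a vector $a$ with $a^Tz>0$ on $K_v$. Put $\pi(z)=z/(a^Tz)$ and

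$$
K'\triangleq\pi(K_v),\qquad Z'_{ij}\triangleq\pi(K_v\cap Z_{ij}),\quad i\notin B .
$$

These convex sets form a consistent system in the hyperplane $a^Tz=1$. By induction it has a certificate of depth at most $d(d-1)/2$, which we attach below $v$.

Let $v'$ be a leaf of the attached tree and let $y\in Z'(v')$. Let $t>0$ be the least scalar with $ty\in K_v$. For each set $Z'_{ij}$ occurring in $Z'(v')$, there is $\tau\ge t$ with $\tau y\in Z_{ij}$. Since $0\in Z_{ij}$, convexity gives $ty\in Z_{ij}$. Thus $ty\in Z(v\cup v')$, and the leaf is fathomed. The total depth is at most $d+d(d-1)/2$. The second statement follows from Proposition 2.1. ∎

### 3.1. A branching rule.

At the cost of a factor $\ell+1$ in the depth, the points $z^*$ need not be computed. Let $D=\ell(\ell+1)/2$.

---

**Algorithm 1** Branching on small obstructions.

Start at the root, and process each node $v$ that is not fathomed as follows.

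**Step 1.** Choose at most $\ell+1$ of the sets in (3) with empty intersection. They exist by Helly's theorem.

**Step 2.** If none of them belongs to a free block, or if Step 3 has been executed $D$ times on the path to $v$, stop and report "not stationary."

**Step 3.** Branch on all the free blocks to which the chosen sets belong, and process the resulting nodes.

If all leaves are fathomed, report "stationary."

---

COROLLARY 3.3. *Under* (CQ), *Algorithm* 1 *decides blockwise d-stationarity with a tree of depth at most $(\ell+1)D$.*

*Proof.* Only the report in Step 2 needs justification. Suppose that $\bar x$ is stationary and that the algorithm stops at $v$. Extend $v$ to a tuple $\mathbf j$. Theorem 3.2 gives a restriction $w$ of $\mathbf j$ with $|w|\le D$, and a point $z\in Z(w)$.

At each execution of Step 1 on the path to $v$, including the one at $v$, some chosen set misses $z$. It must be a set $Z_{ij}$ with $i\in\operatorname{dom}w$ and $j\ne j_i$, so block $i$ is free at that time. This excludes the first reason for stopping. It also shows that each execution of Step 3 on the path fixes a new block of $\operatorname{dom}w$, while one such block is still free at $v$. This excludes the second reason. ∎

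## 4. Codes and their realizations.

We now construct hard instances. From here on the $\mathcal M_i$ are given sets with two or three elements. A *code* is a nonempty family $\mathcal P$ of pairwise conflicting partial tuples. It is *complete* if every tuple extends one of its members, necessarily a unique one.

A *realization* of $\mathcal P$ in $\mathbb R^d$ consists of points $s_w\in\mathbb R^d$ and affine functions $f_{w,i}$, for $w\in\mathcal P$ and $i\in\operatorname{dom}w$, such that for all $w,w'\in\mathcal P$:

**(R1)** $f_{w,i}(s_w)=0$;

**(R2)** $f_{w,i}(s_{w'})\ge0$ unless $w'$ conflicts with $w$ at $i$;

**(R3)** $F_w(s_{w'})<0$ if $w'\ne w$, where $F_w\triangleq\sum_{i\in\operatorname{dom}w}f_{w,i}$.

Let $\delta(\mathcal P)$ be the least such $d$. A realization also exists in every higher dimension, and passing to a subcode does not increase $\delta$. The code formed by the $J$ values of a single block has $\delta\le J-1$: use the vertices of a simplex, with each barycentric coordinate minus one as the function.

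LEMMA 4.1. *Let $\mathcal P$ be a complete code on $I\ge1$ blocks with $\delta(\mathcal P)\le\ell$. There is an instance of* (1) *of the form*

$$
\text{(4)}\qquad\text{minimize}\ \sum_{i=1}^I\min_{j\in\mathcal M_i}(h^{ij})^Tx^i\quad\text{subject to}\quad\sum_{i=1}^IA^ix^i=0\in\mathbb R^\ell,\quad x^i\in[0,1]^{n_i},
$$

*for which $\bar x=0$ is a global minimizer and the following hold at $\bar x$.*

(a) *There are $|\mathcal P|$ multipliers such that every tuple is served by one of them.*

(b) *A node compatible with two distinct members of $\mathcal P$ is not fathomed.*

*Proof.* Realize $\mathcal P$ in $\mathbb R^\ell$ and define the nonempty polytopes

$$
P_{ij}\triangleq\operatorname{conv}\{s_w\mid i\notin\operatorname{dom}w\ \text{ or }\ w_i=j\}.
$$

Write $P_{ij}=\{z\mid(A^i)^Tz\le h^{ij}\}$ with a matrix $A^i$ independent of $j$. To do so, collect the normals from inequality descriptions of all the $P_{ij}$, $j\in\mathcal M_i$, and let $h^{ij}$ list the support values of $P_{ij}$.

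Problem (4) is (1) with $\varphi=H=0$, $g_{ij}(x^i)=-(h^{ij})^Tx^i$, and $X^{I+1}=\{0\}$. At the origin all pieces are active, $K=\mathbb R^\ell$, and $Z_{ij}=P_{ij}$. A tuple extending $w$ is served by $s_w$, which proves (a). Inequality (2) for all tuples then says that the objective is nonnegative on the feasible set.

Let $v$ be compatible with $w\in\mathcal P$, and let $z\in Z(v)$. Then $z\in Z_{iw_i}$ for every $i\in\operatorname{dom}w$, so $F_w(z)\ge0$ by (R2). Since $z$ is a convex combination of the points $s_{w'}$, (R1) and (R3) force $z=s_w$. The same two conditions show that distinct members have distinct points. This proves (b). ∎

In (4) the dual function at a node is piecewise linear and attains its maximum. A node that is not fathomed therefore has a negative Lagrangian bound. So the lower bounds below also apply to Lagrangian branch and bound for the global minimization of (4), even when the minimizer is known in advance.

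The next two lemmas combine realizations. In the first, the dimensions add.

LEMMA 4.2. *Let $\mathcal Q_1,\dots,\mathcal Q_r$ be codes. Let $\mathcal P$ be a nonempty family of partial tuples, any two of which extend distinct members of some $\mathcal Q_k$. Then $\mathcal P$ is a code, and*

$$
\delta(\mathcal P)\le\sum_{k=1}^r\bigl(\delta(\mathcal Q_k)+1\bigr).
$$

*Proof.* The members of $\mathcal P$ clearly conflict pairwise. Realize $\mathcal Q_k$ with points $s^k_q$. Regard its affine functions $f^k_{q,i}$ as linear functions on $\mathbb R^{\delta(\mathcal Q_k)+1}$, evaluated at the points $(s^k_q,1)$.

Each $w\in\mathcal P$ extends at most one member $q_k(w)$ of $\mathcal Q_k$. Let the $k$th component of $s_w$ be $(s^k_{q_k(w)},1)$ if this member exists, and zero otherwise. Let $f_{w,i}$ be the sum of the functions $f^k_{q_k(w),i}$, each applied to the $k$th component, over those $k$ for which $q_k(w)$ exists and is defined at $i$.

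Conditions (R1) and (R2) hold term by term. Each component contributes a nonpositive amount to $F_w(s_{w'})$. A component in which $w$ and $w'$ extend distinct members contributes a negative amount, which gives (R3). ∎

In the second lemma, dimensions are reused. Once a member $w$ is identified, only $|w|$ dimensions remain occupied, however many the whole code required.

LEMMA 4.3. *Let $\mathcal P$ be a code and let $\mathcal W\subseteq\mathcal P$. For each $w\in\mathcal W$, let $\mathcal Q_w$ be a code on blocks outside $\operatorname{dom}w$. Obtain the code $\mathcal P'$ by replacing each $w\in\mathcal W$ with the members $w\cup q$, $q\in\mathcal Q_w$. Then*

$$
\delta(\mathcal P')\le\max\Bigl\{\delta(\mathcal P),\ \max_{w\in\mathcal W}\bigl(|w|+\delta(\mathcal Q_w)\bigr)\Bigr\}.
$$

*If $\mathcal P$ and all the $\mathcal Q_w$ are complete, so is $\mathcal P'$.*

*Proof.* The last statement is immediate. Let $d$ be the right side of the bound, and realize $\mathcal P$ in $\mathbb R^d$. Replace each $f_{w,i}$ by $f_{w,i}-F_w/(2|w|)$. This halves $F_w$, preserves (R1)–(R3), and makes the inequality in (R2) strict whenever $w'\ne w$.

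For $w\notin\mathcal W$, let $\mathcal Q_w$ consist of the empty partial tuple, so that $\delta(\mathcal Q_w)=0$. For every $w$, realize $\mathcal Q_w$ in dimension $\delta(\mathcal Q_w)$ with points $t^w_q$ and functions $\psi^w_{q,i}$. The linear parts of the $|w|$ functions $f_{w,i}$ have a common kernel of dimension at least $\delta(\mathcal Q_w)$. Choose an injective linear map $E_w$ from $\mathbb R^{\delta(\mathcal Q_w)}$ into this kernel, with a linear left inverse $\Pi_w$. Put

$$
s'_{w\cup q}\triangleq s_w+\varepsilon E_wt^w_q .
$$

Take $\varepsilon>0$ so small that all the strict inequalities in (R2) and (R3) persist when $s_{w'}$ is replaced by any $s'_{w'\cup q'}$. For positive constants $R$ and $R'$, define

$$
f'_{w\cup q,i}(z)\triangleq
\begin{cases}
\psi^w_{q,i}\bigl(\varepsilon^{-1}\Pi_w(z-s_w)\bigr)-R\,F_w(z), & i\in\operatorname{dom}q,\\[1mm]
R'f_{w,i}(z), & i\in\operatorname{dom}w .
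\end{cases}
$$

At a point $s'_{w\cup q'}$ with the same $w$, every $f_{w,i}$ vanishes and the first line equals $\psi^w_{q,i}(t^w_{q'})$. So (R1)–(R3) are inherited from $\mathcal Q_w$.

At a point $s'_{w'\cup q'}$ with $w'\ne w$, we have $F_w<0$. Choose $R$ so that the first line is nonnegative at all such points. If $w'\cup q'$ does not conflict with $w$ at $i\in\operatorname{dom}w$, then neither does $w'$, and the second line is positive. This proves (R2). Finally, the functions in the second line sum to $R'F_w$, so (R3) holds when $R'$ is large. ∎

We shall apply Lemma 4.3 in the following form. Suppose that we are given complete codes on disjoint sets of blocks, called *cells*. Some members of each code are designated *short*, and the others *long*. To *read* a cell at a tuple is to find the member of its code that the tuple extends. A *scan* is a deterministic procedure that reads one or more distinct cells, chooses each step from the members read so far, and stops at the latest on reading a long member. Its *record* is the union of the members read.

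COROLLARY 4.4. *Suppose that each cell has $\delta\le u$, all its members have width at most $u$, and its short members have width at most $c$. The records of a scan that reads at most $r$ cells form a complete code whose $\delta$ and widths are at most $(r-1)c+u$.*

*Proof.* The case $r=1$ is the hypothesis. For $r>1$, apply Lemma 4.3 to the code of the first cell. Take for $\mathcal W$ the members after which the scan continues, all of which are short. Take for $\mathcal Q_w$ the records of the rest of the scan, and use induction. ∎

### 4.1. A small example.

EXAMPLE 2. On three blocks with values $0,1$, consider the complete code

$$
000,\qquad111,\qquad01{*},\qquad{*}01,\qquad1{*}0,
$$

where $*$ marks a free block. Place the first two members at $(0,0,\pm1)$. Place the last three at the vertices of a triangle in the horizontal plane with centroid zero. Five values at these points come from an affine function exactly when three times the sum of the first two equals twice the sum of the last three.

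Each choice of a value in one block conflicts with exactly one of the first two members and exactly one of the last three. Give these two members the values $-2$ and $-3$, and the others the value $0$. The resulting functions realize the code in $\mathbb R^3$.

Now split each member of width two according to a fourth block with values $0,1$. By Lemma 4.3 the new code has $\delta\le\max\{3,2+1\}=3$.

In any branching tree, follow this path. The first of blocks 1–3 to be selected receives $0$; by cyclic symmetry, suppose that it is block 1. The second is answered so as to produce $00{*}$ or $0{*}1$. The third is answered so as to produce $001$. Block 4 is answered arbitrarily. Until all four blocks are fixed, the node is compatible with two members. Lemma 4.1 thus gives an instance with $\ell=3$ on which every certificate has depth four. □

## 5. The lower bounds.

In Example 2, three branchings are spent on reaching a member of width two. We now make this ratio grow with $\ell$. Fix an integer $m\ge2$. For a finite nonempty set $\Lambda$ of *messages*, let $\Lambda^+$ consist of the symbols

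$$
\mathsf{blank},\qquad(\mathsf{link},p),\qquad(\mathsf{head},p,\lambda),
$$

where $\lambda\in\Lambda$ and the *pointer* $p$ is a position in an $m\times m$ matrix.

A *word* is a group of blocks that encodes one symbol of $\Lambda^+$. We use three encodings, which differ in how a link is recognized.

- **(Ea)** The word has a *flag* block $\alpha\in\{0,1\}$, and it is a link if and only if $\alpha=0$.
- **(Eb)** The same holds with $\alpha\in\{0,1,2\}$.
- **(Ec)** The word has blocks $\alpha,\alpha'\in\{0,1\}$, and it is a link if and only if $\alpha\ne\alpha'$.

Each word has two further binary blocks $\gamma,\gamma'$. A word that is not a link is a head if $\gamma\ne\gamma'$, and blank otherwise. Another $\lceil\log_2|\Lambda^+|\rceil$ binary blocks specify which link or head is meant, through fixed surjections, and are ignored for a blank. Let $L$ be the number of blocks in a word. Encodings (Eb) and (Ec) have the following property:

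(5) *each block of a word has two values, each of which can be completed to a blank word.*

### 5.1. Gadgets.

A *$\Lambda$-gadget* is a complete code on a set of words, together with a subcode of short members, each labeled by a message in $\Lambda$. We require that it have a *strategy* of the following kind. The words are named one at a time in an arbitrary order, and the strategy assigns a symbol to each word when it is named. A desired message $\lambda\in\Lambda$ is disclosed only when the last word is named. Every tuple whose words carry the assigned symbols must then extend a short member labeled $\lambda$.

A gadget has *parameters* $(c,u,\rho)$ if

- its short members have width at most $c$;
- the whole code has $\delta\le u$ and widths at most $u$;
- the subcode of short members has $\delta\le\rho$.

A single word is a $\Lambda^+$-gadget. Its members are all the assignments of its blocks, each one short and labeled by its symbol. By Lemma 4.2, applied to the codes of the individual blocks, it has parameters $(L,3L,3L)$.

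The next construction adapts the pointer matrix of [7].

LEMMA 5.1. *From $m^2$ disjoint copies of a $\Lambda^+$-gadget with parameters $(c,u,\rho)$, one can form a $\Lambda$-gadget with parameters $(c',u',u')$, where*

$$
\text{(6)}\qquad c'=2mc,\qquad u'=m(2mc+u+1)+m^2(\rho+1).
$$

*Proof.* Arrange the copies as the cells of an $m\times m$ matrix. The scan of column $k$ fails as soon as it reads a long member, and otherwise proceeds as follows.

1. Read the cells of column $k$ in order. Fail unless one is labeled as a head and all the others as blank. Take the pointer of the head as the current pointer.
2. Repeat the following $m-1$ times. Fail if the current pointer lies in column $k$ or in another column already visited. Otherwise read the cell to which it points, fail unless that cell is labeled as a link, and take its pointer as the current one.
3. Succeed, with the message contained in the head.

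Let $\mathcal S_k$ be the code of records of this scan. A record determines the outcome of the scan. By Corollary 4.4, $\delta(\mathcal S_k)$ and all widths in $\mathcal S_k$ are at most $2mc+u$.

The short members of the new gadget are the successful records of all columns, labeled by their messages. They have width at most $c'$. For every tuple at which all $m$ scans fail, take the union of its $m$ records as a long member. Every tuple extends some member, and all widths are at most $u'$.

We apply Lemma 4.2 to the $m$ codes $\mathcal S_k$ and the $m^2$ subcodes of short members of the cells. There are three cases.

- Two distinct long members extend distinct members of some $\mathcal S_k$.
- A successful record of column $k$ is distinguished in $\mathcal S_k$ from every long member and from every other successful record of that column.
- Consider successful records of columns $k\ne k'$. The first reads some cell of column $k'$ as a link, and the second reads that cell as a blank or a head. They therefore extend distinct short members of this cell.

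So the family is a complete code with $\delta\le u'$. The same bound holds for its subcode of short members.

It remains to give the strategy. Run the strategy of each cell separately. Call a cell *finished* when its last word is named; its message is needed only at that moment. If its column still has an unfinished cell, choose $\mathsf{blank}$. Otherwise call it the *closing cell* of its column. Let $p$ be the position of the previous closing cell, or any position if there is none. Choose $(\mathsf{link},p)$, except for the last closing cell, where we choose $(\mathsf{head},p,\lambda)$. The scan of the column closed last then succeeds with message $\lambda$. ∎

Nesting this construction is useful only if the third parameter is much smaller than the second. The flags provide this at the bottom level.

LEMMA 5.2. *If the cells in Lemma* 5.1 *are single words with encoding* (Ea) *or* (Eb), *then the third parameter of the new gadget can be taken to be $m+2mc+u$.*

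*Proof.* For each column $k$, realize its successful records in the same space $\mathbb R^{2mc+u}$, with points $t_w$ and functions $f_{w,i}$. For a successful record $w$ of column $k$, put $s_w=(e_k,t_w)$, where $e_k$ is the $k$th unit vector of $\mathbb R^m$.

For $k'\ne k$, let $i(w,k')$ be the flag of the link that $w$ reads in column $k'$. This flag is zero in $w$ and nonzero in every successful record of column $k'$. Define

$$
f'_{w,i}(y,t)\triangleq f_{w,i}(t)+R\,(1-y_k)-R'\sum_{k'\ne k:\ i(w,k')=i}y_{k'} .
$$

At the points of column $k$ the added terms vanish, so (R1)–(R3) are inherited.

At a point $s_{w'}$ of column $k'\ne k$, the value is $f_{w,i}(t_{w'})+R$ for every $i\ne i(w,k')$. This is nonnegative if $R$ is large. At $i=i(w,k')$ the two records conflict, so (R2) imposes nothing, and the value contains the term $-R'$. Taking $R'$ large gives (R3). ∎

### 5.2. Depth and size of certificates.

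THEOREM 5.3. *There is a constant $\kappa>0$ such that, for every sufficiently large $\ell$ and each of the statements below, there is an instance of* (4) *with $\ell$ coupling constraints, at most $\ell^2$ blocks, and at most $J$ pieces per block, for which the origin is a global minimizer and the statement holds at the origin.*

(a) *$J=2$, and every branching certificate has depth at least $\kappa(\ell/\log\ell)^{5/3}$.*

(b) *$J=3$, and every branching certificate has at least $2^{\kappa(\ell/\log\ell)^{5/3}}$ leaves.*

(c) *$J=2$, and every branching certificate has at least $2^{\kappa(\ell/\log\ell)^{3/2}}$ leaves.*

*In each instance, a set of at most $J^\ell$ multipliers contains one for every tuple.*

*Proof.* Let $\Lambda=\{0,1\}$. For (a), (b), and (c), use the encodings (Ea), (Eb), and (Ec), respectively.

*The gadget.* For (c), start with words for the symbol set $\Lambda^+$, so that $L=O(\log m)$. One application of Lemma 5.1 gives a $\Lambda$-gadget on $m^2$ words with $c=O(mL)$ and $u=O(m^2L)$.

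For (a) and (b), start with words for $(\Lambda^+)^+$. This set has $O(m^4)$ elements, so again $L=O(\log m)$. Lemmas 5.1 and 5.2 give a $\Lambda^+$-gadget with parameters

$$
\bigl(O(mL),\ O(m^2L),\ O(mL)\bigr).
$$

By (6), a second application of Lemma 5.1 gives a $\Lambda$-gadget on $m^4$ words with $c=O(m^2L)$ and $u=O(m^3L)$.

*The instance.* Take $m$ disjoint copies of the $\Lambda$-gadget. Scan them in order, stopping at the first long member, and let $\mathcal P$ be the code of records. By Corollary 4.4, $\mathcal P$ is complete, and its $\delta$ and widths are at most $mc+u$. With $N$ denoting the total number of words, we have

$$
\begin{array}{lll}
N=m^5, & mc+u=O(m^3\log m) & \text{in cases (a) and (b)},\\[1mm]
N=m^3, & mc+u=O(m^2\log m) & \text{in case (c)}.
\end{array}
$$

We can therefore ensure $mc+u\le\ell$ with $m=\Theta((\ell/\log\ell)^{1/3})$ in the first two cases and $m=\Theta((\ell/\log\ell)^{1/2})$ in the third. The number of blocks is $NL\le\ell^2$ for large $\ell$. Apply Lemma 4.1 to $\mathcal P$.

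Each member of $\mathcal P$ is extended by at least a fraction $J^{-\ell}$ of all tuples, and these sets of tuples are disjoint. Hence $|\mathcal P|\le J^\ell$, and Lemma 4.1(a) gives the last assertion of the theorem.

*Depth.* Given a branching certificate, walk down from its root as follows. When the tree first selects a block of some word, name that word to the strategy of its copy. If it is the last word of that copy, request the message $0$. Fix an assignment of the whole word that carries the symbol returned. Follow this assignment now and whenever another block of that word is selected.

We claim that all $N$ words have been named when the walk reaches a leaf $v$. Suppose that some copy still has an unnamed word. Name the remaining words of all copies in any order, and assign them according to the strategies. In that copy we may request either message. This gives two tuples extending $v$, at each of which all $m$ copies are read as short members. The two records are distinct, because their messages differ in that copy. So $v$ is compatible with two members of $\mathcal P$, contrary to Lemma 4.1(b). The depth is thus at least $N$, which proves (a).

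*Size.* We let the walk make free choices, as in the game of [15]. Each column of each bottom-level matrix has exactly one closing word. Every walk therefore assigns $\mathsf{blank}$ to exactly $N(1-1/m)\ge N/2$ words.

In cases (b) and (c), property (5) offers two values for the block at which such a word is first named. Choose either value, and complete the word to a blank by a fixed rule. The claim above holds for every sequence of choices. Two different sequences lead to different children at the first place where they differ, and hence to different leaves. The certificate thus has at least $2^{N/2}$ leaves, which proves (b) and (c). ∎

On the instances in (b) and (c), branching is asymptotically worse than direct enumeration. By Helly's theorem, stationarity can be verified by testing every choice of $\ell+1$ pieces from distinct blocks for a common multiplier. This takes at most $(JI)^{\ell+1}=2^{O(\ell\log\ell)}$ linear feasibility problems.

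## 6. Conclusions.

Under (CQ), the depth of branching needed to certify a blockwise d-stationary point of (1) by Lagrangian decomposition is bounded in terms of the number $\ell$ of coupling constraints alone. The depth is zero under the assumptions of [14]. In the worst case it lies between $\Omega((\ell/\log\ell)^{5/3})$ and $\ell(\ell+1)/2$, and the smallest certificate can be superexponential in $\ell$ with two pieces per block.

We have not determined the exact exponent. The term $m^2\rho$ in (6) prevents further nesting of our construction from improving on $5/3$, since Lemma 5.2 applies only at the bottom level. Our realizations also use coefficients of very different magnitudes and place no bound on the block dimensions. It remains open whether superlinear depth can be forced by instances whose encoding length is polynomial in $\ell$.
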